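# The Neural Race as a Greedy Steiner Algorithm: Gated Networks of Deep Linear Modules at Vanishing Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Saxe, Sodhani and Lewallen described learning in gated deep linear networks as a race between pathways that favors shared representations. We determine the outcomes of this race on general architecture graphs. We assume that every edge is a linear module of at least three layers, and that each task has its own input node and a scalar label. Training is gradient flow on the squared loss from weights of scale $\sigma\to0$.

The network then learns one task at a time, always recruiting a pathway with the fewest layers not yet in use. Recruiting $\lambda$ layers takes time of order $\sigma^{2-\lambda}$. We prove this for the whole trajectory, ties included, in two settings. The first is almost every initialization at arbitrary widths, when the greedy pathways merge and never split. The second is almost every positive initialization of the width-one reduced dynamics, with positive targets and arbitrary nonnegative gates.

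The first setting covers every graph in which $M$ tasks share one output and only the inputs are gated. There, reciprocal connections guarantee a learned subnetwork within a factor two of the smallest possible. In feedforward graphs the factor can approach $M$, and adding a shortcut can slow learning by an arbitrarily large power of $1/\sigma$.

## 1. Introduction

A modular network usually offers many ways to wire up a set of tasks. Some reuse a few modules heavily, and others give each task a private pathway. The training loss does not distinguish these solutions, so the learning dynamics must choose among them.

Saxe et al. (2022) introduced gated deep linear networks (GDLNs) to study this choice. They reduced the dynamics from decoupled initial conditions and compared symmetric routing schemes one at a time. Schemes with more sharing learned faster, which led them to propose that the most shared scheme dominates when several coexist. This leaves the central question open. Given an architecture whose pathways overlap and compete, which subnetwork does training build, how long does it take, and how much sharing does it achieve?

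Here we answer these questions for networks of deep modules in the limit of small initialization. The answer is a classical greedy algorithm for network design. Our main contributions are:

(i) In the two settings of Section 3, we prove that the outcomes of gradient flow that occur with positive probability are exactly the runs of this algorithm. We also find the exponent of every plateau (Theorem 1).

(ii) For networks with one output and gated inputs, we measure the bias toward sharing by an approximation ratio. It is below two with reciprocal connections and can approach the number of tasks without them (Section 4.2).

(iii) For the same networks, we derive the effects of auxiliary tasks, shortcuts and curricula (Sections 4.3 and 4.4).

## 2. Gated Networks of Deep Modules

Let $\Gamma=(V,E)$ be a finite directed graph, with parallel edges allowed. Each node carries a population of neurons. Each edge $e$ carries a *module*
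$$W_e=W_{e,\ell_e}\cdots W_{e,1},\qquad \ell_e\ge3 .$$
The factors are the trainable *layers*, and $\ell_e$ is the depth of the module. We write $\theta$ for all the weights and $\theta_e$ for those of module $e$.

There are $M$ tasks, and each training example belongs to one of them. Task $k$ has:

- its own input node $\mathrm{in}_k$, with no incoming edges;
- an output node $\mathrm{out}_k$ of width one, with no outgoing edges, which other tasks may share;
- fixed gates $g_{k,e}\ge0$.

All other populations, including those inside modules, are *hidden*.

Fix $n\ge|V|$. A *pathway* of task $k$ is a walk from $\mathrm{in}_k$ to $\mathrm{out}_k$ with at most $n$ edges, all having $g_{k,e}>0$. We assume that the set $\mathcal P_k$ of pathways is nonempty. On task $k$ the network computes $x\mapsto F_kx$, where
$$F_k=\sum_{p\in\mathcal P_k}g_{k,p}W_p$$
and $g_{k,p}$ and $W_p$ are the products along $p$. For acyclic $\Gamma$ this is a GDLN with one input domain active at a time. For cyclic $\Gamma$ it is the corresponding recurrent network, run for $n$ steps.

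Up to an additive constant, the squared loss is
$$\mathcal L=\frac12\sum_{k=1}^M|r_k|^2,\qquad r_k=(F_k-\beta_k)\Sigma_k^{1/2}.$$
Here $\Sigma_k$ is the input correlation matrix of task $k$, weighted by the task's frequency, and the row vector $\beta_k$ is its least squares solution. We assume $\Sigma_k\succ0$ and $\beta_k\neq0$. Training follows
$$\dot\theta=-\nabla\mathcal L(\theta),\qquad\theta(0)=\sigma\theta^0 .$$
The architecture, the data and $\theta^0$ stay fixed as $\sigma\to0$.

## 3. Gradient Flow Dynamics and Greedy Reduction

Given a set $A$ of *recruited* edges, call the other edges *fresh*. The *cost* of a pathway is the total depth of its fresh edges, counted with multiplicity.

**Greedy rule.** Start from $A_0=\emptyset$. For $j=1,\dots,M$, choose a pathway of least cost among all pathways of the tasks not yet chosen. Let $k_j$ be its task, $\lambda_j$ its cost and $Q_j$ its set of fresh edges. Put $A_j=A_{j-1}\cup Q_j$.

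Each way of breaking ties gives a *greedy run* $(Q_1,\dots,Q_M)$. The rule is a heuristic for the Steiner network problem, which asks for a set of edges of least total depth containing a pathway for every task. We write $\mathrm{OPT}$ for this least depth and $\ell(A)=\sum_{e\in A}\ell_e$.

We work in either of two settings.

**Setting I (full network).** Widths and data are arbitrary. The architecture is *merging*, meaning that in every greedy run each node has at most one outgoing edge in $A_M$.

**Setting II (reduced network).** The graph and gates are arbitrary. All widths equal one, all $\beta_k$ are positive, and $\theta^0$ has positive entries. This is the equation for one singular mode in the reduction of Saxe et al. (2022, Section 3.1). Under their decoupled initialization it therefore covers vector outputs, one mode at a time.

Call an architecture *open* if all tasks share one output and all $g_{k,e}=1$, so that gating only selects the active input. Every open architecture is merging. Indeed, once a cheapest pathway meets the recruited network it can reach the output at no cost, so it uses no further fresh edge.

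**Theorem 1.** *In Setting I or II, for almost every $\theta^0$ there are a greedy run, constants $T_j>0$, and weights $\theta^*_0=0,\theta_1^*,\dots,\theta_M^*$ with the following properties. The times $0=t_0<t_1<\dots<t_M<t_{M+1}=\infty$ below depend on $\sigma$.*

1. *(Timing.) As $\sigma\to0$, $\;t_j-t_{j-1}=(T_j+o(1))\,\sigma^{2-\lambda_j}$ for $1\le j\le M$.*
2. *(Plateaus.) For each $\epsilon>0$ there is $S$ such that, for all small $\sigma$, $|\theta(t)-\theta_j^*|\le\epsilon$ whenever $t_j+S\le t\le t_{j+1}-S$.*
3. *(Structure.) In $\theta_j^*$ the modules of $A_j$ have rank one and all other weights vanish. Tasks $k_1,\dots,k_j$ have $F_k=\beta_k$, and the others have $F_k=0$. Up to orthogonal changes of basis in hidden populations, $\theta^*_j$ is determined by $Q_1,\dots,Q_j$.*
4. *(Convergence.) For small $\sigma$ the flow converges to a global minimum. Weights outside $A_M$ are $O(\sigma)$ uniformly over $t\ge0$.*

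*If $\theta^0$ has a positive density (on the positive orthant in Setting II), every greedy run occurs with positive probability.*

The proof is in Appendices A to D. It shows that three factors govern the race.

**Fresh depth.** A pathway with $\lambda$ fresh layers of size $b$ grows as $\dot b\asymp b^{\lambda-1}$. Recruited layers have size of order one and do not enter the exponent.

**Exclusion.** Growth along two equally cheap pathways is unstable. One of them blows up while the rest of the fresh network remains at its initial scale.

**Pathway counting and data.** The two factors identified by Saxe et al. are the strength of the input-output correlations and the number of pathways through an edge. At each step these affect only the constant $T_j$ and the probabilities with which ties are broken.

Theorem 1 fails if modules of depth two are allowed. Take one task and two parallel scalar modules $x_1y_1$ and $x_2y_2$ with positive weights. The ratio $(x_1+y_1)/(x_2+y_2)$ and the differences $x_i^2-y_i^2$ are conserved, so both modules are recruited.

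## 4. Applications and consequences

Throughout this section the architecture is open, and the widths and data are arbitrary. Statements hold almost surely for Gaussian $\theta^0$, in the limit $\sigma\to0$.

### 4.1 Shared representations

**Corollary 2.** *In the final state $\theta_M^*$, each hidden node $v$ of the learned subnetwork has a vector $\gamma_v\ne0$ with the following property. An input $x$ from any domain $k$ routed through $v$ evokes the activity $(\beta_kx)\gamma_v$. Moreover, the layers of each module $e$ have a common norm $B_e$, and*
$$\sum_{e\text{ into }v}B_e^2=\sum_{e\text{ out of }v}B_e^2 .$$

*Proof.* The final state is a rest state in the sense of Appendix A, up to rotation. So the layers of each module have equal norms, and activity at $v$ lies on a line. The map from this line to the output is nonzero and is the same for every task. The output is $\beta_kx$, which gives the first claim. The identity is the limit of the conservation law in Appendix A. ∎

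Activity at $v$ thus depends on the predicted label and not on the domain. The identity extends the $\sqrt M$ ratio between shared and private singular values, found by Saxe et al., to arbitrary trees.

### 4.2 The strength of the bias toward sharing

To build a *reciprocal* architecture, start from a connected undirected graph, the *core*. Replace each edge by two opposite modules of equal depth. Then attach each input, and the output, to a core node by a single module.

**Corollary 3.** *In a reciprocal architecture,*
$$\ell(A_M)\le\frac{2M}{M+1}\,\mathrm{OPT}.$$
*If each core node carries exactly one input and all input modules have equal depth, the recruited core edges form a minimum spanning tree.*

*Proof.* Forget orientations and regard the inputs and the output as $M+1$ terminals. Any tree connecting them can be oriented toward the output, so $\mathrm{OPT}$ is the weight of a minimum Steiner tree. The greedy rule starts at the output and repeatedly joins the nearest remaining terminal to the current tree by a shortest path. Takahashi and Matsuyama (1980) proved that, with $m$ terminals, this procedure has ratio at most $2(1-1/m)$.

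In the second case, the first step joins the input at the core node next to the output. Each later step adds exactly one core edge, since an intermediate core node would carry a cheaper input. This edge is a lightest one leaving the current tree, so the rule is the algorithm of Prim (1957). ∎

Without reciprocity there is no such guarantee.

**Corollary 4.** *Every open architecture satisfies $\ell(A_M)\le M\cdot\mathrm{OPT}$, and feedforward architectures come arbitrarily close to this ratio. Even when all pathways have equal depth, a solution with no sharing can defeat a fully shared one with positive probability.*

*Proof.* Each $\lambda_j$ is at most the depth of a shortest pathway of task $k_j$, which is at most $\mathrm{OPT}$.

For the examples, join each input to a hub by a module of depth 3, and join the hub to the output by a trunk of depth $D$. Also join each input directly to the output by a private module.

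If the private modules have depth $D+2$, the greedy rule uses only them. The ratio is then at least $M(D+2)/(3M+D)$, which tends to $M$ as $D\to\infty$.

If they have depth $D+3$, each step is a tie until the trunk is recruited, after which all remaining tasks use it. By Theorem 1, every number of private pathways from $0$ to $M$ has positive probability. ∎

The race therefore rewards reuse of modules that have already been learned. A pathway that every task could share still loses to one that needs a single fresh layer fewer.

### 4.3 Impact of architecture on training time

By Theorem 1, task $k_j$ is learned at time
$$t_j=\Theta\big(\sigma^{\,2-\max_{i\le j}\lambda_i}\big).$$
Each $\lambda_i$ with $i\le j$ is at most the depth of a shortest pathway of $k_j$. Hence joint training never worsens a task's exponent relative to training it alone.

*Auxiliary tasks can remove the cost of depth.* Take a chain $v_M\to\dots\to v_1\to\mathrm{out}$ and attach input $k$ at $v_k$, with all modules of depth 3. Task $M$ alone takes time $\Theta(\sigma^{-3M-1})$. Under joint training every $\lambda_j$ equals 6, and all tasks are learned in time $\Theta(\sigma^{-4})$.

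*A shortcut can slow learning.* Attach two inputs to a hub by modules of depths $3$ and $D+3$, and join the hub to the output by a trunk of depth $D$. Both steps cost $D+3$, so training takes time $\Theta(\sigma^{-D-1})$. Now add a module of depth 3 from the first input to the output. The first task no longer builds the trunk, and training takes time $\Theta(\sigma^{-2D-1})$. This is an analogue of the paradox of Braess (1968).

### 4.4 Impact of curriculum

Fix an order of the tasks. Train on the first, and add the next task to the loss whenever the current loss falls to $\sigma$.

**Corollary 5.** *Under this curriculum, each task recruits a cheapest pathway of its own, given the edges already recruited. Over reciprocal architectures and task orders, the worst value of $\ell(A_M)/\mathrm{OPT}$ is $\Theta(\log M)$.*

The proof is in Appendix D. In comparison with Corollary 3, imposing an order on the tasks can cost an unbounded factor in wiring.

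## 5. Related Work

**Gated and multi-pathway networks.** The framework and the idea of a race are due to Saxe et al. (2022). Jarvis et al. (2025) apply the reduction to ReLU networks, assuming aligned weights. Shi et al. (2022) found winner-take-all behavior among parallel deep linear pathways, and Kim and Lee (2026) show that large step sizes can undo it. These two studies concern parallel pathways on one task, where the question of reuse does not arise.

**Saddle-to-saddle dynamics.** Greedy descriptions of small-initialization training were developed by Li et al. (2021), Jacot et al. (2021), Kunin et al. (2025) and Zhang et al. (2025). Complete trajectories are known for diagonal linear networks (Pesme and Flammarion, 2023). The closest result in spirit is that of Yarotsky et al. (2026), who show that a diagonal tensor flow performs greedy matching.

The closest in method is the work of Kumar and Haupt (2025a,b). For homogeneous networks they analyze the first escape, and directional convergence near sparse saddles. They report the later escapes as empirical observations. Our polynomial $N$ is their neural correlation function. To pass through every saddle, we show in addition that the losing weights keep an absolutely continuous law at their original scale.

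**Time scales and graph algorithms.** Rawal and DeWeese (2026) find that the first escape time is set by the number of layers initialized small. In Theorem 1 the dynamics itself decides which layers remain small. The chain in Section 4.3 is an architectural counterpart of the staircase targets of Abbe et al. (2023). Outside machine learning, Physarum dynamics is known to compute shortest paths (Bonifaci et al., 2012). Our exclusion argument adapts the mass-shifting idea of Motzkin and Straus (1965).

## 6. Conclusion

In the settings studied here, the neural race is a greedy network design algorithm. Its possible outcomes and their time exponents can be read from the gated architecture graph alone, and its bias toward sharing is exactly as strong as that algorithm.

Several cases remain open. These include modules with fewer than three layers and tasks that share both inputs and outputs. The routing network of Saxe et al. has both features. We also do not treat wide networks whose pathways split, or vector outputs from unaligned weights. Finally, the limit is taken at fixed network size, and we give no bound on how small $\sigma$ must be.

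## References

- Abbe, Boix-Adserà, Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. arXiv:2302.11055.
- Bonifaci, Mehlhorn, Varma (2012). Physarum can compute shortest paths. *J. Theor. Biol.* 309.
- Braess (1968). Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* 12.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Falconer (1983). Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.* 27.
- Fenichel (1979). Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31.
- Imase, Waxman (1991). Dynamic Steiner tree problem. *SIAM J. Discrete Math.* 4.
- Jacot, Ged, Şimşek, Hongler, Gabriel (2021). Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.
- Jarvis, Klein, Rosman, Saxe (2025). Make haste slowly. arXiv:2503.06181.
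- Kim, Lee (2026). Gradient descent with large step size restores symmetry in deep linear networks with multi-pathway. arXiv:2606.05219.
- Kumar, Haupt (2025a). Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin.
- Kumar, Haupt (2025b). Learning neural networks by neuron pursuit. arXiv:2509.12154.
- Kunin et al. (2025). Alternating gradient flows. *NeurIPS*.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.
- Li, Luo, Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization. *ICLR*.
- Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- Motzkin, Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.
- Pesme, Flammarion (2023). Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*.
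- Prim (1957). Shortest connection networks and some generalizations. *Bell Syst. Tech. J.* 36.
- Rawal, DeWeese (2026). A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.
- Saxe, Sodhani, Lewallen (2022). The neural race reduction: dynamics of abstraction in gated networks. arXiv:2207.10430.
- Shi, Shea-Brown, Buice (2022). Learning dynamics of deep linear networks with multiple pathways. *NeurIPS*.
- Takahashi, Matsuyama (1980). An approximate solution for the Steiner problem in graphs. *Math. Japonica* 24.
- Yarotsky, Golikov, Gusev (2026). Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.
- Zhang, Saxe, Latham (2025). Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. arXiv:2512.20607.

## Appendix A. Preliminaries

Norms are Euclidean or Frobenius. Positive constants $c,C$ may change from line to line and do not depend on $\sigma$. After rotating the inputs we may assume that each $\Sigma_k$ is diagonal. We write $\mathbf e$ for the first basis vector of any population, and $P_\omega$ for the projection orthogonal to a unit vector $\omega$.

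We use three elementary properties of the network.

- Every monomial of $F_k$ that involves a module has degree at least three in its weights. Hence, on bounded sets,
$$|\dot\theta_e|\le C|\theta_e|^2. \tag{1}$$
A zero module stays zero, and a nonzero $\theta_e$ cannot vanish in finite time.
- Orthogonal changes of basis in hidden populations, which we call *rotations*, preserve every $F_k$ and map trajectories to trajectories.
- Multiplying a hidden population's incoming weights by $\alpha$ and its outgoing weights by $1/\alpha$ preserves the loss. So the difference of their squared norms is conserved (Du et al., 2018).

### A.1 Rest states and candidates

Fix a stage of a greedy run, with recruited edges $A$ and chosen tasks $K$. Exactly one edge of $A$ leaves $\mathrm{in}_k$ if $k\in K$, and none does otherwise.

A configuration is *aligned* if all weights incident to any hidden neuron other than the first of its population vanish. Equivalently, it is fixed by the reflection $\mathrm{diag}(1,-1,\dots,-1)$ at each hidden population. A layer that reads an input then has a single row, and every other layer has a single entry.

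An aligned configuration is *positive on $A$* if:

- it vanishes outside $A$, and the layers of each module in $A$ have the same nonzero norm;
- the single entries just described are positive in every module of $A$;
- for $k\in K$, the recruited row $w_k$ that reads input $k$ satisfies $w_{k,i}\beta_{k,i}\ge0$ for all $i$.

In that case, for $k\in K$,
$$F_k=c_kw_k,\qquad c_k>0,\qquad \dot w_k=c_k(\beta_k-F_k)\Sigma_k . \tag{2}$$
A *rest state* is a configuration that is positive on $A$ and has $F_k=\beta_k$ for all $k\in K$.

Write $\theta=(a,z)$ for the recruited and fresh weights, and fix a rest state $(a^*,0)$. Suppose some task remains, and let $\lambda\ge3$ be the least cost at this stage. A *candidate* is the set $Q$ of fresh edges of a cheapest pathway of a remaining task. It contains exactly one edge leaving an input, so it determines its task $k$.

Let $d(v)$ be the least cost of a walk from $\mathrm{in}_k$ to $v$ along edges with $g_{k,e}>0$. Every initial segment of a cheapest pathway is itself cheapest. Assign to a fresh edge $e$ with source $v$ the interval $(d(v),d(v)+\ell_e]$. Along any cheapest pathway these intervals partition $(0,\lambda]$. In particular no fresh edge is repeated. We also obtain:

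**(S)** If $Q\ne Q'$ are candidates for the same task, there are distinct edges $e\in Q$ and $e'\in Q'$ that lie together in no candidate for that task.

To see this, take $e\in Q\setminus Q'$ and an edge $e'\in Q'$ whose interval meets that of $e$.

Let $r=(r_k)_{k\in K}$. Then
$$\mathcal L=\text{const}+\tfrac12|r|^2-H,\qquad H=\sum_{k\notin K}\Big(F_k\Sigma_k\beta_k^{\top}-\tfrac12F_k\Sigma_kF_k^{\top}\Big).$$
Every monomial of $H$ has degree at least $\lambda$ in $z$. The part of degree $\lambda$ is
$$N(a;z)=\sum_{\text{candidates }Q}N_Q,\qquad N_Q=b_Q(a)\,Z_\lambda\cdots Z_1\,\mu_Q . \tag{3}$$
Here $Z_1,\dots,Z_\lambda$ are the layers of $Q$ in order, and $\mu_Q=\Sigma_k\beta_k^\top\neq0$. The row $b_Q(a)$ is polynomial in $a$, and $b_Q(a^*)$ is a positive multiple of $\mathbf e^\top$.

In Setting II, (3) holds because scalars commute and all recruited factors are positive. In Setting I, every node touched by $A$, other than an output, already has an outgoing edge in $A$. By the merging condition, no edge of $Q$ starts at such a node. So $Q$ is a simple path that forms the beginning of the pathway, and **its interior populations are untouched by $A$**. The row $b_Q$ collects the gates and the rest of the pathway.

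### A.2 Facts from dynamical systems

**Fact 1** (Łojasiewicz, 1984; Lee et al., 2019, applied to the time-one map). Every trajectory of gradient ascent for a polynomial on a sphere converges. For almost every starting point, the Hessian at the limit is negative semidefinite.

Call an embedded manifold $\mathcal M$ of zeros of a smooth vector field $U$ *attracting* if, at each of its points, $DU$ has $\operatorname{codim}\mathcal M$ eigenvalues with negative real part.

**Fact 2** (Fenichel, 1979; Falconer, 1983). The points whose trajectories converge to a point of an attracting manifold $\mathcal M$ form an open set, and the limit map is $C^1$ on this set.

The limit map is the identity on $\mathcal M$ and is invariant under the flow. It is therefore a submersion onto $\mathcal M$.

**Fact 3.** Each point of an attracting manifold has a neighborhood in which solutions of $\dot x=U(x)+f(t)$ satisfy the following bounds, where $\mathsf d=\operatorname{dist}(x,\mathcal M)$:
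$$\mathsf d(t)\le Ce^{-ct}\mathsf d(0)+C\int_0^te^{-c(t-t')}|f(t')|\,dt',$$
$$\int_0^t(\mathsf d+|\dot x|)\le C\,\mathsf d(0)+C\int_0^t|f| .$$

*Proof.* Choose coordinates in which $\mathcal M=\{q=0\}$. The $q$-component of $U$ is $(J+o(1))q$, where the eigenvalues of $J$ have negative real part. In an adapted norm, $\frac{d}{dt}|q|\le-c|q|+C|f|$. Integrate, and use $|U|\le C|q|$. ∎

## Appendix B. The race on one plateau

For a candidate $Q$ and $a$ near $a^*$, let $\Omega_Q(a)$ be the set of points
$$Z_i=\lambda^{-1/2}v_iv_{i-1}^\top\quad(1\le i\le\lambda),\qquad v_0=\frac{\mu_Q}{|\mu_Q|},\quad v_\lambda=\frac{b_Q(a)^\top}{|b_Q(a)|},$$
where $v_1,\dots,v_{\lambda-1}$ are arbitrary unit vectors. It is an embedded product of spheres inside the unit sphere of the weights of $Q$, and it varies smoothly with $a$. Let $\omega^+\in\Omega_Q(a^*)$ be the point with $v_1=\dots=v_\lambda=\mathbf e$.

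The manifold $\Omega_Q(a)$ is attracting for gradient ascent of $N_Q$ on the unit sphere. To check this, choose orthonormal bases that begin with the $v_i$, and perturb to
$$Z_i=\lambda^{-1/2}\begin{pmatrix}1+\alpha_i&\psi_{i-1}^\top\\ \phi_i&D_i\end{pmatrix},\qquad\sum_i\alpha_i=0 .$$
To second order, $N_Q(Z)/|Z|^\lambda$ is multiplied by
$$1-\sum_i\alpha_i^2-\frac12\Big(\sum_{i=1}^{\lambda-1}|\phi_i-\psi_i|^2+|\psi_0|^2+|\phi_\lambda|^2+\sum_i|D_i|^2\Big). \tag{4}$$
The kernel of this quadratic form is exactly the tangent space of $\Omega_Q(a)$.

Call a probability law *regular* if it is absolutely continuous and gives positive mass to every nonempty open set. In Setting II the underlying space is the open positive orthant.

**Lemma 6.** *Let $\xi(0)$ have a regular law, and let $d\xi/d\tau=\nabla_z N(a^*;\xi)$. Almost surely the solution blows up at a finite time $T$, and there is a candidate $Q$ with the following property. Writing $\xi=(X,Y)$, where $X$ holds the weights of $Q$, as $\tau\to T$ we have*
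$$|X|\to\infty,\qquad X/|X|\to\omega\in\Omega_Q(a^*),\qquad Y\to\eta\ \text{ with }\eta\text{ finite}.$$
*Each candidate wins with positive probability. There is a rotation $O=O(\omega)$, acting only on populations untouched by $A$, such that $O\omega=\omega^+$ and the law of $O\eta$ given $Q$ is regular.*

*Proof.* **Step 1: $N$ becomes positive.** In Setting II it starts positive. In general, $N$ is nondecreasing along trajectories and $d|\xi|^2/d\tau=2\lambda N$. Since $N$ is affine in each coordinate, it is harmonic, and the flow preserves volume.

Consider the points of a ball about the origin whose trajectories keep $N\le0$ forever. They form a bounded, forward-invariant set. By Poincaré recurrence, almost every point of this set is recurrent. But $N$ increases strictly outside the null set $\{\nabla N=0\}$. So the set is null.

**Step 2: the direction converges.** In the time $ds=|\xi|^{\lambda-2}d\tau$, the direction $\hat\xi=\xi/|\xi|$ follows gradient ascent of $N$ on the sphere, and $d\log|\xi|/ds=\lambda N(\hat\xi)$. Once $N>0$, the norm grows exponentially in $s$, so $s=\infty$ corresponds to a finite time $T$. By Fact 1, almost surely $\hat\xi$ converges to a point $\bar\xi$ at which
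$$\nabla N=\nu\bar\xi,\qquad\nu=\lambda N(\bar\xi)>0,\qquad D^2N[h,h]\le\nu|h|^2\ \text{ for all }h\perp\bar\xi . \tag{5}$$

**Step 3: one candidate wins.** Let $Z$ be a layer of a fresh module $e$. Euler's identity and (5) give
$$\nu|Z|^2=n_e:=\sum_{Q\ni e}N_Q(\bar\xi).$$
Call $e$ *live* if $n_e>0$. All layers of the other modules vanish. Call a candidate live if all its modules are live. Since $N(\bar\xi)>0$, a live candidate exists, and every live module belongs to one.

Suppose two distinct live modules $e,e'$ lie together in no live candidate. Let $h$ equal $\alpha\bar\xi_e$ on $e$, equal $-\alpha'\bar\xi_{e'}$ on $e'$, and vanish elsewhere. Choose $\alpha,\alpha'>0$ so that $h\perp\bar\xi$. There is no mixed term, so
$$D^2N[h,h]=\ell_e(\ell_e-1)\alpha^2n_e+\ell_{e'}(\ell_{e'}-1)\alpha'^2n_{e'}\ge2\nu|h|^2 .$$
Here we used $\ell_en_e=\nu|\bar\xi_e|^2$ and that depths are at least three. This contradicts (5).

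Edges leaving different inputs share no candidate, so all live candidates have the same task. By (S) there is then only one live candidate $Q$, and $\bar\xi$ is supported on it.

Put $x_i=Z_i\cdots Z_1\mu_Q$ and $y_i=(b_QZ_\lambda\cdots Z_{i+1})^\top$. These vectors are nonzero because $N_Q>0$. By (5), $\nu Z_i=y_ix_{i-1}^\top$, and hence $\nu x_i=|x_{i-1}|^2y_i$. Also $|Z_i|^2=N/\nu=1/\lambda$. Taking $v_i=x_i/|x_i|$ shows that $\bar\xi=(\omega,0)$ with $\omega\in\Omega_Q(a^*)$.

**Step 4: the losers converge.** Put $\varepsilon=1/|X|$ and $\hat X=\varepsilon X$, and use the time $ds=\varepsilon^{2-\lambda}d\tau$. Homogeneity gives
$$\frac{d\hat X}{ds}=P_{\hat X}\nabla_XN,\qquad\frac{d\varepsilon}{ds}=-\varepsilon\langle\hat X,\nabla_XN\rangle,\qquad\frac{dY}{ds}=\varepsilon^{-1}\nabla_YN, \tag{6}$$
with all gradients evaluated at $(\hat X,\varepsilon Y)$.

Every other candidate contains a module outside $Q$. So each monomial of $N-N_Q$ has degree at least three in $Y$. The last field in (6) is therefore a polynomial divisible by $\varepsilon$, and (6) extends smoothly across $\varepsilon=0$. Consider the manifold of zeros
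$$\mathcal M=\{\hat X\in\Omega_Q(a^*),\ \varepsilon=0,\ Y\text{ arbitrary}\}.$$
The linearization there is block triangular. Its diagonal blocks are the Hessian computed in (4), the number $-\nu$, and zero. So $\mathcal M$ is attracting.

By Step 3, $\zeta=|\varepsilon Y|$ tends to zero. It satisfies $d\zeta/ds\le-(\nu-o(1))\zeta+C\zeta^2$, so it decays exponentially. Since $|dY/ds|\le C\zeta|Y|$, the vector $Y$ has a finite limit $\eta$.

**Step 5: the law stays regular.** By Fact 2, the initial points that converge to $\mathcal M$ form an open set, on which $\xi(0)\mapsto(\omega,\eta)$ is a submersion. Preimages of null sets are therefore null.

The image is dense in $\mathcal M$, because the limit of $(\omega,\varepsilon,\eta)$ tends to $(\omega,0,\eta)$ as $\varepsilon\downarrow0$. So $Q$ wins with positive probability, and given $Q$ the pair $(\omega,\eta)$ has a regular law.

In Setting II all coordinates of $\xi$ are nondecreasing, so $\omega=\omega^+$ and $\eta>0$. The preceding argument applies to this part of $\mathcal M$, and we take $O=I$.

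In Setting I, let $O(\omega)$ send each $v_i$ to $\mathbf e$ in the interior populations of $Q$. Choose it measurable in $\omega$ and continuous near $\omega^+$. By Fubini's theorem $O\eta$ has an absolutely continuous law. By continuity near $\omega^+$, this law gives positive mass to every nonempty open set. ∎

## Appendix C. The transition between plateaus

Fix a candidate $Q$ with task $k$, and put $A^+=A\cup Q$ and $K^+=K\cup\{k\}$. Write $z=(X,Y)$ as above, and $X=\rho\omega$ with $\rho=|X|$. The subspace $Y=0$ is invariant, and on it $F_j=0$ for $j\notin K^+$.

An *exit orbit* is a gradient flow trajectory in this subspace, defined for all real $t$, such that as $t\to-\infty$,
$$0<\rho\to0,\qquad|a-a^*|+|\omega-\omega^+|=O(\rho),\qquad|r|=O(\rho^{\lambda-1}). \tag{7}$$
Its existence will follow from Lemma 9.

At the rest state, the derivative of $r$ with respect to the rows $(w_j)_{j\in K}$ is block diagonal, with invertible blocks $c_j\Sigma_j^{1/2}$. Hence $D_ar$ is surjective there.

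**Lemma 7.** *There is at most one exit orbit, up to a shift of time.*

*Proof.* Let $m$ be the projection of $a-a^*$ onto $\ker D_ar(a^*,0)$. Then $(m,r,X)$ are smooth local coordinates on $\{Y=0\}$. If $K$ is empty, $m$ and $r$ are absent.

Put $r=\rho^{\lambda-1}u$, so that $u$ is bounded as $t\to-\infty$ on an exit orbit. Let $a_0(m)$ and $G(m)\succ0$ be the values of $a$ and $Dr\,Dr^\top$ at $(m,0,0)$.

The flow is $\dot\theta=-Dr^\top r+\nabla H$. We have $\nabla_aH=O(\rho^\lambda)$, $\nabla_XH=O(\rho^{\lambda-1})$ and $D_Xr=O(\rho^2)$. Therefore
$$\dot m=\rho^{\lambda-1}f_1,\qquad\dot X=\rho^{\lambda-1}\big(\nabla_X N_Q(a_0(m);\omega)+\rho f_2\big),\qquad\dot u=-G(m)u+\rho f_3,$$
where the $f_i$ are smooth functions of $(m,\omega,u,\rho)$. In particular $\dot\rho=\rho^{\lambda-1}(\lambda N_Q+O(\rho))$, which is positive for very negative $t$.

Use $s=\log\rho$ as time, and let $y$ be coordinates for $(m,\omega)$ centered at $(0,\omega^+)$. Then
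$$\frac{dy}{ds}=U(y)+\rho f_4,\qquad\frac{du}{ds}=\rho^{2-\lambda}\big(-\tilde G(y)u+\rho f_5\big),$$
where $\tilde G\succ0$ and $U=\big(0,\ P_\omega\nabla_X N_Q/(\lambda N_Q)\big)$. By (4), all eigenvalues of $DU(0)$ are real and at most zero. Choose an inner product in which $\langle h,DU(0)h\rangle\le|h|^2/4$.

Compare two exit orbits at equal values of $s$, and let $\Phi(s)=\sup_{s'\le s}|\Delta y(s')|$. By (7), $\Phi(s)=O(e^s)$. For $s\le s_0$, with $s_0$ sufficiently negative,
$$\frac{d|\Delta u|}{ds}\le\rho^{2-\lambda}\big(-c|\Delta u|+C|\Delta y|\big).$$
Since $\Delta u$ is bounded, integration from $-\infty$ gives $|\Delta u|\le C\Phi$.

After decreasing $s_0$ we then have $d|\Delta y|/ds\le\Phi/2$, so $\Phi(s)\le\frac12\int_{-\infty}^s\Phi$. The finite number $\sup_{s\le s_0}e^{-s}\Phi(s)$ is thus at most half of itself. Hence $\Delta y=\Delta u=0$. ∎

**Lemma 8.** *As $t\to+\infty$, an exit orbit converges to a rest state for $(A^+,K^+)$.*

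*Proof.* **The orbit is positive on $A^+$.** Each reflection in the definition of alignment fixes $a^*$ and $\omega^+$ and preserves $\rho$. It maps the orbit to an exit orbit with the same $\rho(t)$. By Lemma 7 it fixes the orbit pointwise, so the orbit is aligned.

The layers of each module have equal norms in the limit $t\to-\infty$, and hence at all times by conservation. By (1), no layer in $A^+$ vanishes at a finite time. The single entries therefore stay positive, and (2) holds for all $j\in K^+$.

By (2), the product $w_{j,i}\beta_{j,i}$ increases whenever it is negative. Its limit at $-\infty$ is nonnegative, so it is never negative. The orbit is thus positive on $A^+$, and in particular
$$F_j\Sigma_j\beta_j^\top\ge0\qquad(j\in K^+). \tag{8}$$

**A gradient inequality.** The loss decreases strictly to a limit $\mathcal L_\infty$, and the $F_j$ are bounded. Put
$$\chi=\max_{j\in K^+}\min\{|F_j|,\ |F_j-\beta_j|\}.$$
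By (2) and $c_j\ge|F_j|/|\theta|$,
$$|\theta|\,|\nabla\mathcal L|\ge c\max_{j\in K^+}|F_j|\,|F_j-\beta_j|\ge c\chi .$$

Round each $F_j$ to the nearer of $0$ and $\beta_j$, and let $\bar{\mathcal L}(t)$ be the loss of the rounded maps. It takes finitely many values, and $|\mathcal L-\bar{\mathcal L}|\le C\chi$. By (8), the linear term of the loss at $F_j=0$ is nonpositive, so also $\mathcal L\le\bar{\mathcal L}+C\chi^2$.

At any large time there are two cases. If $\bar{\mathcal L}=\mathcal L_\infty$, then $\mathcal L-\mathcal L_\infty\le C\chi^2$. Otherwise $|\mathcal L-\bar{\mathcal L}|\ge c$, so $\chi\ge c$ and the same bound holds. Thus, for large $t$,
$$|\theta|\,|\nabla\mathcal L|\ge c\sqrt{\mathcal L-\mathcal L_\infty},\qquad\text{and so}\qquad-\frac d{dt}\sqrt{\mathcal L-\mathcal L_\infty}\ge c\,\frac{|\dot\theta|}{|\theta|}. \tag{9}$$

**Convergence.** The second inequality in (9) bounds $\log|\theta|$. The first then shows that $\mathcal L-\mathcal L_\infty$ decays exponentially. The second, used again, shows that $\theta$ converges exponentially fast.

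By (1), each module of $A^+$ satisfies $|\theta_e(t)|\ge c/t$ for large $t$, so its limit cannot be zero. The limit is therefore positive on $A^+$. It is a critical point, so (2) gives $F_j=\beta_j$ for all $j\in K^+$. ∎

## Appendix D. Assembling the trajectory

**Lemma 9.** *Consider trajectories $\theta^\sigma$ with $a(0)\to a^*$ and $z(0)/\sigma\to\xi(0)$ as $\sigma\to0$. Suppose $\xi$ blows up as in Lemma 6, with data $(T,Q,\omega^+,\eta)$. Then there are times $t^\sigma=(T+o(1))\sigma^{2-\lambda}$ such that:*

(a) *$\theta^\sigma(t^\sigma+\cdot)$ converges to an exit orbit and $Y(t^\sigma+\cdot)/\sigma\to\eta$, both locally uniformly;*

(b) *$Y=O(\sigma)$ on $[0,t^\sigma]$;*

(c) *for each fixed $S\geq1$, $\;|\theta^\sigma-(a^*,0)|\le o(1)+CS^{-1/(\lambda-2)}$ on $[0,t^\sigma-S]$.*

*Proof.* Since $Dr$ is surjective, the set $\{r=0\}$ is locally an attracting manifold for $-\nabla\frac12|r|^2$. Apply Fact 3 with forcing $\nabla H=O(|z|^{\lambda-1})$. While $\theta$ remains in a fixed small neighborhood of $(a^*,0)$,
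$$|r(t)|\le o(1)e^{-ct}+C\sup_{[0,t]}|z|^{\lambda-1},\qquad\int_0^t(|r|+|\dot\theta|)\le o(1)+C\int_0^t|z|^{\lambda-1}. \tag{10}$$
Because modules have at least three layers, we also have
$$\dot z=\nabla_zN(a;z)+O(|z|^\lambda+|r||z|^2),\qquad|\dot Y|\le C|Y|^2(|z|^{\lambda-3}+|r|). \tag{11}$$

**The plateau.** For large $R$, let $\tau_R<T$ be the last time at which the $Q$-part of $\xi$ has norm $R$, and put $t_R=\tau_R\sigma^{2-\lambda}$. Then $\tau_R\to T$ as $R\to\infty$. Since $|\xi|^2$ is convex in $\tau$, we have $|\xi|\le\frac32R$ on $[0,\tau_R]$ for large $R$.

While $t\le t_R$ and $|z|\le2R\sigma$, (10) gives $a=a^*+o(1)$ and $\int|r|=o(1)$. By (11), in the time $\tau=\sigma^{\lambda-2}t$, the curve $z/\sigma$ solves the equation of Lemma 6 up to an error with integral $o(1)$. Gronwall's inequality shows that the bound on $|z|$ persists and that $z/\sigma\to\xi$ uniformly on $[0,\tau_R]$.

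Write $o_R(1)$ for a quantity that vanishes when first $\sigma\to0$ and then $R\to\infty$. At time $t_R$,
$$\rho=(R+o(1))\sigma,\qquad\omega=\omega^++o_R(1),\qquad Y/\sigma=\eta+o_R(1).$$

**The escape.** Fix a small neighborhood of $(a^*,\omega^+)$, and then a small $\delta>0$. Follow the trajectory from $t_R$ for as long as all of the following hold:

- $\rho\le\delta$;
- $(a,\omega)$ lies in the chosen neighborhood;
- $|Y|\le(|\eta|+1)\sigma$;
- $\sup_{[0,t]}|z|\le3\rho(t)$.

Constants below do not depend on $R$ or $\delta$. The last condition gives $\rho\ge R\sigma/4$. Since $t_R\ge\tau_R/\sigma$, the exponential term in (10) is negligible, and $|r|\le C\rho^{\lambda-1}$. Then (11) yields
$$\dot X=\rho^{\lambda-1}\Big(\nabla_X N_Q(a;\omega)+O\big(\rho+(\sigma/\rho)^3\big)\Big).$$
For small $\delta$ and large $R$, this and (10) give
$$c\rho^{\lambda-1}\le\dot\rho\le C\rho^{\lambda-1},\qquad\int_0^t(|r|+|\dot a|)\le o(1)+C\rho(t). \tag{12}$$

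In the time $ds=\rho^{\lambda-2}dt$, the pair $(a,\omega)$ follows the field $(0,P_\omega\nabla_X N_Q(a;\omega))$ plus a forcing term. By (4), the manifold $\{(a,\omega):\omega\in\Omega_Q(a)\}$ is attracting for this field. By (12), the integral of the forcing is at most
$$\int|\dot a|\,dt+C\int\big(\rho+(\sigma/\rho)^3\big)\frac{d\rho}\rho\le o(1)+C\rho(t)+CR^{-3}.$$
Fact 3 therefore gives
$$|a-a^*|+|\omega-\omega^+|\le C\rho+o_R(1). \tag{13}$$
By (11) and (12),
$$|Y(t)-Y(t_R)|\le C\sigma^2\Big(\int\frac{d\rho}{\rho^2}+\int|r|\,dt\Big)\le\frac{C\sigma}R+C\sigma^2. \tag{14}$$

Take $\delta$ small, then $R$ large, then $\sigma$ small. By (12) to (14), the last three conditions in the list hold with room to spare. So $\rho$ reaches $\delta$, at a first time $t^\sigma$ that does not depend on $R$.

By (12), $0\le t^\sigma-t_R\le C(R\sigma)^{2-\lambda}$. Letting $R\to\infty$ gives $\sigma^{\lambda-2}t^\sigma\to T$ and $Y(t^\sigma)/\sigma\to\eta$. Claim (b) has been shown along the way. Claim (c) follows from the plateau estimate and (12), which gives $\rho\le CS^{-1/(\lambda-2)}$ on $[t_R,t^\sigma-S]$.

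**The limit.** The points $\theta^\sigma(t^\sigma)$ are bounded, and $t^\sigma-t_R\to\infty$ by (12). Along any subsequence on which these points converge, the shifted trajectories converge locally uniformly to a trajectory with $Y=0$, defined for all real times. Forward blow-up is excluded because $\int|\dot\theta|^2$ is bounded by the initial loss.

By (12), (13) and the bound on $r$, this limit satisfies (7). It first reaches $\rho=\delta$ at time zero. By Lemma 7 it does not depend on the subsequence. Finally, (1) shows that $Y/\sigma$ changes by $o(1)$ on bounded time intervals. This proves (a). ∎

**Proof of Theorem 1.** Let $\theta^0$ have a positive density. We prove the following by induction on $j$. Almost surely the first $j$ transitions follow a partial greedy run, and each such run has positive probability. Given the run, there are a rotation independent of $\sigma$ and a family of times at which the rotated trajectory satisfies
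$$a\to a^*,\qquad z/\sigma\to\xi(0). \tag{15}$$
Here $a^*$ is a rest state determined by the run, and $\xi(0)$ has a regular conditional law.

For $j=0$ this holds at time zero, with $\xi(0)=\theta^0$.

Suppose it holds for some $j<M$. Lemma 6 supplies a winner $Q$ and a rotation $O$ that leaves $a$ unchanged. Apply Lemma 9 to the rotated trajectory, restarted at the times in (15). This defines $t_{j+1}$ and $T_{j+1}$. By Lemmas 7 and 8, the exit orbit converges to a rest state determined by $a^*$ and $Q$.

Choose $S_\sigma\to\infty$ so slowly that $S_\sigma=o(1/\sigma)$ and the convergence in Lemma 9(a) is uniform on $[0,S_\sigma]$. At the times $t_{j+1}+S_\sigma$, condition (15) holds for the new rest state, with fresh weights $O\eta$. Their law is regular by Lemma 6. This completes the induction.

Let $\theta_j^*$ be the $j$th rest state with the rotations undone. Since $S_\sigma=o(\sigma^{2-\lambda})$ for every $\lambda\ge3$, claim 1 follows. Claim 3 follows from the definition of a rest state and Lemma 7. Claim 2 follows from Lemmas 8 and 9, up to time $t_M+S_\sigma$.

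After that time no task remains, so $H=0$. Fact 3 shows that the remaining trajectory has length $o(1)$, that $\int|r|=o(1)$, and that $r\to0$. Moreover $|\dot z|\le C|r||z|^2$, so $z/\sigma$ changes by $o(1)$. Together with Lemma 9(a,b), this finishes claim 2 and proves claim 4. ∎

**Proof of Corollary 5.** In an open architecture, the merging property holds for any order of the tasks. So Lemmas 6 to 9 apply with a single remaining task at each stage.

An exit orbit has positive loss at every finite time. Hence the delay between $t_j$ and the addition of the next task tends to infinity. Condition (15) therefore holds when that task is added: by uniform convergence if the delay is at most $S_\sigma$, and by the last paragraph of the preceding proof otherwise. The same induction gives the first claim.

In a reciprocal architecture, the resulting rule is the greedy algorithm for the online Steiner tree problem. Imase and Waxman (1991) proved that its ratio is $O(\log M)$. They also constructed graphs on which every deterministic online algorithm has ratio $\Omega(\log M)$ for some sequence of $M$ requests.

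Multiply the edge lengths of such a graph by a large constant. Perturb them slightly, to integers, so that distinct paths have distinct lengths. The greedy rule is now a deterministic online algorithm, so a bad request sequence exists. Attach the output at the initial terminal and an input at each requested node, using modules of depth 3. These depths are negligible compared with those in the core, so the ratio remains $\Omega(\log M)$. ∎
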